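\documentclass[11pt]{article}
\usepackage{natbib,amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\mb}{\mathbf}
\newcommand{\mbb}{\boldsymbol}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}

\title{Limits of the group-bound: how accurate can assumption-free confidence bounds be on the best high-dimensional design?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The group-bound is a lower confidence bound for the coefficients of the $\ell_1$-sparsest regression vector, valid whether or not this vector is sparse. We ask how accurate a bound with this guarantee can be if both the procedure and the design may be chosen freely. Consider Gaussian noise of level $\sigma$ and \emph{any} design with $n$ observations and $p\ge 2n$ normalised variables that satisfies a nullspace condition of order $k$. We show that, for at least one variable, no valid procedure reliably detects effects of size $\sigma(s^{1/2}+k^{1/4})/\sqrt n$, up to a logarithmic factor, across all $s$-sparse signals with $s\le k$. For $k$ up to a constant multiple of $n/\log p$ we construct a design and a procedure that attain this rate, again up to a logarithmic factor. Beyond polylogarithmic sparsity, none of these designs thus permits the rate $\sigma/\sqrt n$ of the de-biased Lasso for all variables. Moreover, good conditioning has a cost: the more variables a design can identify, the larger an effect has to be to be detected, even if it is the only one.
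\end{abstract}

\section{Introduction}

Confidence intervals for individual coefficients in a high-dimensional linear model can have length of order $1/\sqrt n$ \citep{zhang2014,geer2014,javanmard2014}. Their coverage depends on a well-conditioned design and on a sparse regression vector, and neither can easily be checked. \citet{meinshausen2015} showed that one can do without both assumptions by aiming at a target that is defined for every signal.

Let $\mb X\in\R^{n\times p}$ be a fixed design with columns $\mb X_1,\dots,\mb X_p$, and let
\begin{equation}\label{model}
\mb Y=\mb X\mbb\beta^*+\sigma\mbb\varepsilon,\qquad
\mbb\beta^*\in\operatorname{argmin}\big\{\|\mbb\beta\|_1:\ \mb X\mbb\beta=\E(\mb Y)\big\},
\end{equation}
with $\mbb\varepsilon$ standard Gaussian in $\R^n$. The target $\mbb\beta^*$ is the Basis Pursuit solution for the mean of the response. It is also the target used by \citet{buhlmann2015} for misspecified models with fixed design. For a group $G\subseteq\{1,\dots,p\}$, Meinshausen's \emph{group-bound} $T_G$ satisfies $T_G\le\|\mbb\beta^*_G\|_1$ with probability at least $1-\alpha$, whatever the mean. Assumptions are needed only to show that the bound is accurate. His Theorem~2 does this under a compatibility condition, with an error that grows like $\sigma\sqrt{s/n}$ in the number $s$ of non-zero coefficients if its other parameters are held fixed.

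This leaves two questions. Is the factor $\sqrt s$ necessary for a single variable, or does it disappear with a better procedure on a sufficiently good design? And which designs are good for this purpose? We answer both up to logarithmic factors. We assume that $p\ge2n$, that the columns have norm at most $\sqrt n$, and that the design satisfies a nullspace condition of order $k\ge s$. The last assumption holds if the compatibility constants of order $k$ are positive, however small. Call a confidence bound \emph{assumption-free} if it covers for all means.
\begin{enumerate}
\item[(a)] Every such design has a variable for which no assumption-free bound detects all effects of order $\sigma\sqrt{s/n}/\log p$ in $s$-sparse signals. Testing the variable as part of a group of size up to $s/2$ does not help.
\item[(b)] For the same variable, every assumption-free bound underestimates the effect by an amount of order $\sigma k^{1/4}/\sqrt{n\log p}$, or is trivial, at \emph{every} signal with at most $k/4$ non-zero coefficients. The compatibility condition, normally used to bound errors from above, thus forces a lower bound.
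\item[(c)] For $k$ at most a small multiple of $n/\log p$ there is a design, with compatibility constants bounded away from zero, on which both rates are attained up to logarithmic factors. The bounds are simultaneous over all groups and do not use the noise level.
\end{enumerate}
For Gaussian designs with well-conditioned covariance, (a) and (b) hold for all but $2n$ of the variables at the cost of a further factor $\sqrt{\log p}$.

The closest lower bounds for one coefficient are those of \citet{cai2017}, extended by \citet{bradic2022} and \citet{xie2026}. They concern Gaussian random designs with unknown covariance and show that intervals cannot in general adapt to the sparsity. They do not exclude that some other design behaves better. Exponents $1/4$ are familiar from honest confidence balls for a whole vector \citep{li1989,baraud2004,nickl2013}. In (b) the exponent appears for a single coordinate, with the order of the nullspace condition in place of the dimension.

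Among results for arbitrary fixed designs, \citet{candes2013} bound the $\ell_2$-risk of sparse estimation from below, which gives no power of $s$ per coordinate. \citet{armstrong2020} find near-optimal intervals under a convex constraint on the coefficients, but the convex hull of our parameter set is all of $\R^p$. \citet{juditsky2026} give computable upper bounds when sparsity is known. \citet{chen2026} show that sup-norm recovery needs of the order of $s^2$ observations if signal and noise may depend on the design, whereas (a) applies also when $s$ is far below $\sqrt n$. We are not aware of an earlier lower bound for the target~(\ref{model}) that holds for all designs with a nullspace condition.

The lower bounds are stated in Section~\ref{sec:lower} and the matching design is given in Section~\ref{sec:upper}. Section~\ref{sec:disc} discusses what remains open. The proofs are in the Appendix.

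\section{Lower bounds for variables and groups}\label{sec:lower}

Let $\mathcal B$ be the set of all $\mbb\beta\in\R^p$ that are the unique Basis Pursuit solution for the mean $\mb X\mbb\beta$. Write $\PP_{\mbb\beta}$ for the distribution with this mean. A vector is $s$-sparse if it has at most $s$ non-zero entries. We fix $\alpha,\gamma\in(0,1)$ throughout.

\begin{definition}[Assumption-free bound]
A statistic $T_G$ is an assumption-free bound for the group $G$ if $\PP_{\mbb\beta}(T_G\le\|\mbb\beta_G\|_1)\ge1-\alpha$ for all $\mbb\beta\in\mathcal B$.
\end{definition}
This asks for less than the group-bound delivers, which makes lower bounds stronger. The statistic may be randomised and may use $\sigma$. It need only be valid for the given design and group, and only where the target is unique. A level-$\alpha$ test of $\mbb\beta^*_G=\mb 0$ is a special case: put $T_G=\infty$ if it rejects and $T_G=0$ otherwise. We write $T_j$ for $T_{\{j\}}$.

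\subsection{Assumptions}
Let $V=\{\mb h:\mb X\mb h=\mb 0\}$ and, for a set $F$ of variables,
\[\theta(F)=\max\{\|\mb h_F\|_1:\ \mb h\in V,\ \|\mb h\|_1\le1\}.\]
The function $\theta$ is subadditive. If $\mbb\beta$ is supported on $F$, then $\|\mbb\beta+\mb h\|_1\ge\|\mbb\beta\|_1+\|\mb h\|_1-2\|\mb h_F\|_1$. Hence
\begin{equation}\label{nsp}
\theta(F)<1/2\quad\Longrightarrow\quad\text{every vector supported on $F$ lies in $\mathcal B$.}
\end{equation}
We use two conditions.
\begin{enumerate}
\item[(A~I)] $p\ge2n$, and $\|\mb X_i\|_2^2\le n$ for all $i$.
\item[(A~II)] For an integer $k\ge1$, $\theta(F)\le1/3$ whenever $|F|\le k$.
\end{enumerate}
By~(\ref{nsp}), the nullspace condition (A~II) ensures that every $k$-sparse vector is its own target. It is implied by positivity of the compatibility constant \citep{geer2009}
\begin{equation}\label{compat}
\phi^2(k)=\min\Big\{\frac{|F|\,\|\mb X\mb h\|_2^2}{n\|\mb h_F\|_1^2}:\ 1\le|F|\le k,\ \mb h\ne\mb 0,\ \|\mb h_{F^c}\|_1\le2\|\mb h_F\|_1\Big\}.
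\end{equation}
The factor $2$ is the one used by \citet{meinshausen2015}. Since (A~II) concerns only the kernel, it permits correlations arbitrarily close to one.

\subsection{The least favourable variables}
A variable that is orthogonal to all others can be tested at the rate $\sigma/\sqrt n$, so a general lower bound cannot apply to every variable. The difficult variables are those that the others reproduce most cheaply.

\begin{definition}[Relative redundancy]\label{def:rho}
With $D=100\sqrt{\log p}/\gamma$, let
\begin{equation}\label{Lambda}
\Lambda_j=\min\{\|\mb h\|_1:\ \mb h\in V,\ h_j=1,\ \|\mb h\|_2\le D\},\qquad \Lambda=\min_j\Lambda_j,
\end{equation}
where $\min\emptyset=\infty$. The relative redundancy of variable $j$ is $\rho_j=\Lambda/\Lambda_j\in[0,1]$.
\end{definition}

Take any $2n$ variables. The orthogonal projection onto the kernel of their design matrix has trace at least $n$, and so has a diagonal entry of at least $1/2$. Dividing the corresponding column of the projection by this entry gives $\mb h\in V$ with $h_j=1$, $\|\mb h\|_2\le\sqrt2$ and $\|\mb h\|_1\le2\sqrt n$. Thus fewer than $2n$ variables have $\Lambda_j>2\sqrt n$. Under (A~I) it follows that $\Lambda<\infty$ and that
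\begin{equation}\label{rho1}
\text{at least one variable has }\rho_j=1.
\end{equation}

If moreover $\|\mb h\|_1\ge a\sqrt n\|\mb h\|_\infty$ on $V$, then all but $2n$ variables have $\rho_j\ge a/2$. This is the case if the columns have squared norm $n$ and $|\mb X_i^T\mb X_l|\le\sqrt n/a$ for $i\neq l$. It also covers designs with independent $\mathcal N(\mb 0,\mbb\Sigma)$ rows, where $\mbb\Sigma$ has unit diagonal. By Theorem~1 of \citet{raskutti2010}, these satisfy
\begin{equation}\label{rwy}
\|\mb X\mb h\|_2/\sqrt n\;\ge\;\tfrac14\|\mbb\Sigma^{1/2}\mb h\|_2-9\sqrt{\log(p)/n}\,\|\mb h\|_1\qquad\text{for all }\mb h
\end{equation}
with probability at least $1-c'e^{-cn}$, for absolute constants $c,c'>0$. One can then take $a=\lambda_{\min}(\mbb\Sigma)^{1/2}/(36\sqrt{\log p})$.

\subsection{The cost of the other effects}
The first result shows that the factor $\sqrt s$ cannot be removed.

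\begin{theorem}\label{th:s}
Assume (A~I) and (A~II). There is $c>0$, depending only on $\gamma$, with the following property. Let $1\le s\le k$, let $j$ be a variable with $\rho_j>0$, and put
\[\tau_1\;=\;c\,\rho_j\,\frac{\sigma}{\sqrt n}\,\sqrt{\frac{s}{\log(p)\log(es)}}.\]
For every group $G\ni j$ with $|G|\le\lceil s/2\rceil$ and every assumption-free bound $T_G$, there is an $s$-sparse $\mbb\beta\in\mathcal B$ with $\beta_j=\tau_1$ and $\PP_{\mbb\beta}(T_G>0)\le\alpha+\gamma$.
\end{theorem}

Suppose that $s=k\ll\sqrt n/\log p$. If coverage is required only for $k$-sparse vectors, the de-biased Lasso detects effects of order $\sigma/\sqrt n$ on a standard Gaussian design. Theorem~\ref{th:s} therefore cannot be proved with $k$-sparse null vectors, although these are the only members of $\mathcal B$ that (A~II) directly supplies. The main task is to find denser ones in an arbitrary design.

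\subsection{The cost of a good design}
The second result is driven by the design, not by the signal. Its first part holds at each sparse signal and not only in the worst case.

\begin{theorem}\label{th:k}
Assume (A~I) and (A~II). There is $c>0$, depending only on $\gamma$, with the following properties. Let $j$ be a variable with $\rho_j>0$, and put
\[\tau_2\;=\;c\,\rho_j\,\frac{\sigma}{\sqrt n}\,\frac{k^{1/4}}{\sqrt{\log p}}.\]
\begin{enumerate}
\item[(i)] For every assumption-free bound $T_j$ and every $\mbb\beta$ with at most $k/4$ non-zero entries,
\[\PP_{\mbb\beta}\big(T_j>\max\{|\beta_j|-\tau_2,0\}\big)\;\le\;\alpha+\gamma.\]
\item[(ii)] For every group $G\ni j$ with $|G|\le k$ there is $\mbb\beta\in\mathcal B$, supported on $G$ and with $\beta_j=\tau_2$, such that $\PP_{\mbb\beta}(T_G>0)\le\alpha+\gamma$ for every assumption-free bound $T_G$.
\end{enumerate}
\end{theorem}

On every design satisfying the assumptions with $k$ of order $n/\log p$, some variable thus cannot be detected below the order $\sigma n^{-1/4}(\log p)^{-3/4}$, even if $\sigma$ is known and no other variable has an effect. This does not contradict the $1/\sqrt n$ accuracy in Theorem~2 of \citet{meinshausen2015}. That result concerns projected data, and coverage of $\mbb\beta^*$ then requires that the projection leave the Basis Pursuit solution unchanged (Section~2.6 of the arXiv version). Theorem~\ref{th:k} limits what any projection can achieve if coverage is to hold for all means.

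\subsection{Summary of the argument}
Take $\rho_j=1$. The minimiser in~(\ref{Lambda}) expresses $\mb X_j$ through the other columns, with coefficients of $\ell_1$-norm at most $\Lambda$. We keep about $m$ of these coefficients at random and rescale them so that the result is unbiased, as in Maurey's empirical method \citep{pisier1981}. The total variance is of order $D^2+\Lambda^2/m$. We need the thinned vector to lie in $\mathcal B$.

Here we use that $j$ \emph{minimises} $\Lambda_j$: no variable has a cheaper representation of bounded $\ell_2$-norm. Lemmas~\ref{lem:ext} and~\ref{lem:random} show that this alone makes random supports of size $m\approx\Lambda^2/D^2$ admissible. The quantity $\Lambda$ then cancels, and the variance is of order $\log p$ on every design. It remains to hide this fluctuation. For Theorem~\ref{th:s} it is imitated by fewer than $s/2$ further effects. For Theorem~\ref{th:k} its dominant directions are cancelled by at most $k/2$ further variables in the null model, which (A~II) permits.

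\section{Attainable accuracy}\label{sec:upper}

\subsection{A replicated design}
Theorem~\ref{th:k} suggests a design that identifies no more variables than necessary. Let $d=\lceil C_1k\log p\rceil$ for a large absolute constant $C_1$, and let $q=\lfloor n/(3d)\rfloor$. Let $\mb Z$ be a realisation of a $d\times p$ matrix with independent $\mathcal N(0,1/d)$ entries. The design $\mb X$ stacks $3q$ copies of $(\sqrt d/2)\mb Z$, and any remaining rows are zero. Averaging over three sets of $q$ copies and rescaling gives independent vectors
\begin{equation}\label{reps}
\mb y^{(a)}=\mb Z\mbb\beta^*+\sigma_0\mbb\varepsilon^{(a)},\qquad a=1,2,3,\qquad \sigma_0=2\sigma/\sqrt{qd},
\end{equation}
with standard Gaussian $\mbb\varepsilon^{(a)}\in\R^d$. Given $s\le k$, the bounds are computed as follows.
\begin{enumerate}
\item Let $\hat{\mbb\beta}$ minimise $\|\mb y^{(1)}-\mb Z\mb b\|_2$ over all $s$-sparse $\mb b$.
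\item Put $\hat u=\langle\mb y^{(2)}-\mb Z\hat{\mbb\beta},\,\mb y^{(3)}-\mb Z\hat{\mbb\beta}\rangle$ and $\hat\sigma_0^2=\|\mb y^{(2)}-\mb y^{(3)}\|_2^2/(2d)$, and let $\hat r^2=2|\hat u|+32\sqrt d\,\hat\sigma_0^2/\alpha^2$.
\item Let $T_G=\min\{\|\mb b_G\|_1:\ \|\mb b-\hat{\mbb\beta}\|_2\le K\hat r\}$, with the absolute constant $K$ of~(\ref{stable}) below.
\end{enumerate}
The ingredients are known. Step~2 builds a confidence ball by risk estimation, as in \citet{robins2006} and \citet{nickl2013}. Step~3 uses the stability of Basis Pursuit proved by \citet{wojtaszczyk2010}.

\begin{theorem}\label{th:upper}
There is an absolute constant $c_0>0$ such that, if $p\ge2n$ and $1\le k\le c_0n/\log p$, then $\mb Z$ can be chosen so that $\mb X$ satisfies (A~I), (A~II) and $\phi^2(k)\ge1/512$, and the following holds for all $1\le s\le k$ and $\sigma>0$.
\begin{enumerate}
\item[(i)] For every Basis Pursuit solution $\mbb\beta^*$, with probability at least $1-\alpha$, $T_G\le\|\mbb\beta^*_G\|_1$ for all $G$.
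\item[(ii)] If the support $S_0$ of $\mbb\beta^*$ has at most $s$ elements, then with probability at least $1-\gamma$,
\[T_G\;\ge\;\|\mbb\beta^*_G\|_1-C\,\frac{\sigma}{\sqrt n}\,\sqrt{|G\cap S_0|}\,\Big(\sqrt{s\log p}+(k\log p)^{1/4}\Big)\qquad\text{for all }G,\]
where $C$ depends only on $\alpha$ and $\gamma$.
\end{enumerate}
\end{theorem}

\subsection{The optimal detection threshold}
Let $\tau(\mb X,s)$ be the infimum of all $\tau$ for which there are assumption-free bounds $T_1,\dots,T_p$ such that $\PP_{\mbb\beta}(T_j>0)\ge1-\gamma$ for all $j$ and all $s$-sparse $\mbb\beta$ with $|\beta_j|\ge\tau$.

\begin{corollary}\label{cor}
Let $\alpha+2\gamma<1$, $p\ge2n$ and $1\le s\le k\le c_0n/\log p$. With the infimum taken over all designs that satisfy (A~I) and (A~II), and with constants depending only on $\alpha$ and $\gamma$,
\[\frac{c}{\log p}\cdot\frac{\sigma(s^{1/2}+k^{1/4})}{\sqrt n}\;\le\;\inf_{\mb X}\,\tau(\mb X,s)\;\le\;C\sqrt{\log p}\cdot\frac{\sigma(s^{1/2}+k^{1/4})}{\sqrt n}.\]
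\end{corollary}

\emph{Proof:} Since $V\ne\{\mb 0\}$, (A~II) forces $k\le p/3$, and so $1\le\log(es)\le\log p$. The lower bound now follows from Theorems~\ref{th:s} and~\ref{th:k}(ii) with $G=\{j\}$ and $j$ as in~(\ref{rho1}). The upper bound is Theorem~\ref{th:upper}. \hfill$\square$

\medskip
If the aim is to detect effects in $s$-sparse signals, one should take $k=s$, and the threshold is $\sigma\sqrt{s/n}$ up to logarithms. A single coefficient is then about as hard to certify as the whole vector is to estimate in $\ell_2$-norm. A standard Gaussian design satisfies (A~II) with $k$ of order $n/\log p$, by~(\ref{rwy}). If $s\le n^{1/2-\epsilon}$ and $p$ is polynomial in $n$, it is worse than the replicated design by a power of $n$.

\section{Discussion}\label{sec:disc}
Under (A~I) and (A~II), the dependence on $\sqrt s$ in the accuracy of the group-bound is a consequence of its coverage guarantee. It remains, up to logarithms, if we know the noise level, give up simultaneous coverage, ignore computation and choose the design ourselves. A second cost grows with the number of variables the design can identify. Designs that are ideal for sparse recovery can therefore be poor for assumption-free inference.

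Several questions remain. The two sides of Corollary~\ref{cor} differ by a factor of order $(\log p)^{3/2}$, and our constants are too crude for numerical use. On a general design we obtain the full lower bound for at least one variable. Deleting that variable from the design is no remedy while $2n$ columns remain, because the assumptions pass to the smaller design. But we do not know whether all but $O(n)$ variables are always difficult, as they are for the designs discussed after Definition~\ref{def:rho}. Finally, our results for groups are limited to sizes up to $\lceil s/2\rceil$ or $k$, and the signs within the group are chosen unfavourably. They do not conflict with the good power that \citet{meinshausen2015} reports for clusters of highly correlated variables whose effects share a sign.

\section{Appendix}

\subsection{Additional lemmas}
Until Section~\ref{sec:proofupper} we assume (A~I) and (A~II), and replace $\mb X$, $\mb Y$ and $\mbb\beta$ by $\mb X/\sqrt n$, $\mb Y/\sigma$ and $\sqrt n\mbb\beta/\sigma$. Then $\|\mb X_i\|_2\le1$ and the noise has unit variance, while $V$ and $\mathcal B$ are unchanged. Put
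\[\kappa=\gamma/100,\qquad m=\max\{\Lambda^2/D^2,\ \kappa k\},\]
so that $D=\sqrt{\log p}/\kappa$. If $\mb h\in V$ and $|h_i|>\|\mb h\|_2/D$, then $\mb h/h_i$ is feasible for $\Lambda_i$ in~(\ref{Lambda}). Hence
\begin{equation}\label{flat}
\|\mb h\|_\infty\;\le\;\max\{\|\mb h\|_1/\Lambda,\ \|\mb h\|_2/D\}\qquad\text{for all }\mb h\in V.
\end{equation}
The point of the first lemma is that the term $1/D^2$ is not multiplied by $|S|$.

\begin{lemma}\label{lem:ext}
For every set $S$ of variables there are vectors $\mb r_i\in\R^p$, $i\in S$, such that $\langle\mb r_i,\mb h\rangle=h_i$ for all $\mb h\in V$ and
\[\max_{1\le l\le p}\ \sum_{i\in S}r_{il}^2\;\le\;A:=\frac{|S|}{\Lambda^2}+\frac1{D^2}.\]
\end{lemma}

\emph{Proof:} Call $(\mb r_i)_{i\in S}$ admissible if $\langle\mb r_i,\mb h\rangle=h_i$ on $V$. We first show that for every probability vector $\mbb\nu\in\R^p$ with positive entries there is an admissible family with
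\begin{equation}\label{weighted}
\sum_l\nu_l\sum_{i\in S}r_{il}^2\le A.
\end{equation}
Let the columns of $\mb B$ be a basis of $V$. For $t>0$ let $\mb N_t$ be diagonal with entries $\min\{\nu_l,t\}$, and let
\[\mb M_t=\mb B(\mb B^T\mb N_t^{-1}\mb B)^{-1}\mb B^T.\]
The matrix $\mb N_t^{-1/2}\mb M_t\mb N_t^{-1/2}$ is the orthogonal projection onto $\mb N_t^{-1/2}V$. Therefore $\mb 0\preceq\mb M_t\preceq\mb N_t\preceq t\mb I$ and
\[(\mb M_t)_{ii}=\max\{h_i^2:\ \mb h\in V,\ \mb h^T\mb N_t^{-1}\mb h\le1\}.\]
Any $\mb h$ in this maximum has $\|\mb h\|_2^2\le t$ and, by the Cauchy--Schwarz inequality, $\|\mb h\|_1^2\le\tr\mb N_t\le1$. With $t_0=D^2/\Lambda^2$, inequality~(\ref{flat}) gives
\begin{equation}\label{diag}
(\mb M_t)_{ii}\le t/D^2\qquad\text{for all $i$ and all }t\ge t_0.
\end{equation}
The map $t\mapsto\mb M_t$ is continuous and piecewise smooth, and it is constant for $t\ge1$. For $t\notin\{\nu_1,\dots,\nu_p\}$ its derivative is $t^{-2}\mb M_t\mbb\Pi_t\mb M_t\succeq\mb 0$, where $\mbb\Pi_t$ projects onto the coordinates with $\nu_l>t$. We bound the partial trace of the derivative by its full trace. Using $\mb M_t^2\preceq t\mb M_t$ and~(\ref{diag}), we get for such $t>t_0$
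\[\frac{d}{dt}\sum_{i\in S}(\mb M_t)_{ii}\;\le\;\frac1{t^2}\sum_{l:\nu_l>t}(\mb M_t^2)_{ll}\;\le\;\frac1t\sum_{l:\nu_l>t}(\mb M_t)_{ll}\;\le\;\frac{|\{l:\nu_l>t\}|}{D^2}.\]
The right-hand side integrates over $(0,\infty)$ to $1/D^2$. At $t_0$ the sum is at most $|S|/\Lambda^2$, by~(\ref{diag}). Hence $\sum_{i\in S}(\mb M_1)_{ii}\le A$. Let $\mb r_i$ be the $i$-th column of $\mb N_1^{-1}\mb M_1$. The family is admissible because $\mb M_1\mb N_1^{-1}\mb h=\mb h$ on $V$. Also $\sum_l\nu_lr_{il}^2=(\mb M_1\mb N_1^{-1}\mb M_1)_{ii}=(\mb M_1)_{ii}$. This proves~(\ref{weighted}).

Now let $\mathcal U$ be the set of $\mb y\in\R^p$ for which some admissible family has $\sum_{i\in S}r_{il}^2\le y_l$ for all $l$. It is a non-empty closed convex subset of the non-negative orthant, and is stable under increasing coordinates. If $(A,\dots,A)\notin\mathcal U$, strict separation gives a probability vector $\mbb\nu$ with $\inf_{\mb y\in\mathcal U}\langle\mbb\nu,\mb y\rangle>A$. This persists if $\mbb\nu$ is mixed with a small multiple of the uniform distribution, which contradicts~(\ref{weighted}). \hfill$\square$

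\medskip
Basis Pursuit on random supports has been studied under coherence and spectral conditions \citep{tropp2008,barg2015}, and by \citet{shtok2008} through quantities such as $\theta(\{i\})$. The version we need uses only~(\ref{flat}) and (A~II). Its symmetrisation and contraction steps are the usual ones for sampling subspaces of $L_1$, see \citet{talagrand1990}.

\begin{lemma}\label{lem:random}
Let $S$ contain each variable $i$ independently with probability $q_i\le\kappa$, where $\sum_iq_i\le m$. With probability at least $1-78\kappa$, for all $F$ with $|F|\le3k/4$, every vector supported on $S\cup F$ lies in $\mathcal B$.
\end{lemma}

\emph{Proof:} If $m=\kappa k$, then $\PP(|S|>k/4)\le4\kappa$, and the claim follows from (A~II) and~(\ref{nsp}). So let $m=\Lambda^2/D^2$. Put $\xi_i=1\{i\in S\}$ and let $\epsilon_i$ be independent random signs. All suprema below are over $\mb h\in V$ with $\|\mb h\|_1\le1$. Symmetrisation gives
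\[\E\,\theta(S)\;\le\;\kappa+\E\sup_{\mb h}\Big|\sum_i(\xi_i-q_i)|h_i|\Big|\;\le\;\kappa+2\,\E\sup_{\mb h}\Big|\sum_{i\in S}\epsilon_i|h_i|\Big|.\]
By the contraction principle \citep[Theorem~4.12]{ledoux1991}, applied conditionally on $S$, the last expectation is at most twice that with $h_i$ in place of $|h_i|$. With the vectors of Lemma~\ref{lem:ext},
\[\sup_{\mb h}\Big|\sum_{i\in S}\epsilon_ih_i\Big|\;\le\;\Big\|\sum_{i\in S}\epsilon_i\mb r_i\Big\|_\infty.\]
Given $S$, the right-hand side has expectation at most $\sqrt{2A\log(2p)}$ by the sub-Gaussian maximal inequality. Since $\E A\le2/D^2$ and $\log(2p)\le2\log p$, Jensen's inequality yields
\[\E\,\theta(S)\;\le\;\kappa+8\sqrt{2\log p}/D\;\le\;13\kappa.\]
So $\theta(S)<1/6$ with probability at least $1-78\kappa$. On this event $\theta(S\cup F)<1/6+1/3$, and~(\ref{nsp}) applies. \hfill$\square$

\medskip
Both lower bounds use the following thinning. Fix $j$ with $\rho_j>0$ and a group $G\ni j$. From now on let $\mb h$ attain $\Lambda_j$ in~(\ref{Lambda}). Let $\mb h^G$ agree with $\mb h$ on $G$ and vanish elsewhere, and put $\mb g=\mb h^G-\mb h$. The support $I$ of $\mb g$ is disjoint from $G$, and
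\[\mb X\mb g=\mb X\mb h^G,\qquad h^G_j=1,\qquad\|\mb g\|_1\le\Lambda_j,\qquad\|\mb g\|_2\le D.\]
For $i\in I$ define
\[q_i=\tfrac12\min\{\kappa,\ m|g_i|/\Lambda_j\},\qquad U_i=g_i(\xi_i/q_i-1),\qquad w_i=g_i^2/q_i,\]
where the $\xi_i$ are independent Bernoulli variables with means $q_i$. Then $q_i\le\kappa/2$ and $\sum_iq_i\le m/2$. The $U_i$ are centred with variance at most $w_i$, and $g_i+U_i=0$ unless $\xi_i=1$.

\begin{lemma}\label{lem:thin}
Let $R=4\log(p)/(\kappa^3\rho_j^2)$. Let $F_1\subseteq I$ index the $\lfloor k/4\rfloor$ largest $|g_i|$, or all of $I$ if it is smaller. Then $\sum_{i\in I}w_i\le R$, and $U_i^2\le4R/(\kappa k)$ for $i\in I\setminus F_1$.
\end{lemma}

\emph{Proof:} We have $R=4D^2/(\kappa\rho_j^2)$ and $|U_i|\le|g_i|/q_i=\max\{2|g_i|/\kappa,\ 2\Lambda_j/m\}$. Since $m\ge\Lambda^2/D^2$,
\[\sum_iw_i\;\le\;2D^2/\kappa+2\Lambda_j^2/m\;\le\;2D^2/\kappa+2D^2/\rho_j^2\;\le\;R.\]
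For $i\in I\setminus F_1$ we have $g_i^2\le4D^2/k$. Also $m^2\ge\kappa k\Lambda^2/D^2$. Hence
\[U_i^2\;\le\;\max\Big\{\frac{16D^2}{\kappa^2k},\ \frac{4D^2}{\kappa k\rho_j^2}\Big\}\;\le\;\frac{4R}{\kappa k}.\tag*{$\square$}\]

The last lemma replaces a small fluctuation by a rare one. It uses priors whose Fourier transforms agree near the origin, as in \citet{caijin2010}, a relative of the moment matching of \citet{lepski1999}. Let $\varphi$ be the standard Gaussian density, $\delta_0$ the point mass at zero and $\mathrm{TV}$ the total variation distance.

\begin{lemma}\label{lem:match}
There is an absolute constant $C_0$ with the following property. Let $\Omega\ge1$, and let $P_0$ be a law on $\R$ with mean zero and variance at most $v$. Then there are laws $P',Q'$ and a number $0\le a\le\min\{1,C_0v\Omega^2\}$ such that $P=(1-a)P_0+aP'$ and $Q=(1-a)\delta_0+aQ'$ satisfy
\[\mathrm{TV}(P*\varphi,\,Q*\varphi)\;\le\;C_0\,v\,e^{-\Omega^2/4}.\]
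\end{lemma}

\emph{Proof:} Let $\lambda=P_0-\delta_0$ and $U\sim P_0$. For a Schwartz function $f$ we have $\lambda*f(x)=\E[f(x-U)-f(x)+Uf'(x)]$. Taylor's formula thus gives
\begin{equation}\label{taylor}
\|\lambda*f\|_{L^1}\le\tfrac v2\|f''\|_{L^1}.
\end{equation}
Fix a real even Schwartz function $\psi$ whose Fourier transform $\hat\psi(\omega)=\int e^{\mathrm i\omega x}\psi(x)\,dx$ equals $1$ on $[-1,1]$. Put $\psi_\Omega(x)=\Omega\psi(\Omega x)$ and $\eta=\lambda*\psi_\Omega$. The function $\eta$ integrates to zero, so its positive and negative parts $\eta_+$ and $\eta_-$ have the same mass $b$. By~(\ref{taylor}), $b\le v\Omega^2\|\psi''\|_{L^1}$. Take
\[P=\frac{P_0+\eta_-}{1+b},\qquad Q=\frac{\delta_0+\eta_+}{1+b},\qquad a=\frac b{1+b}.\]
Then $(1+b)(P-Q)*\varphi=\lambda*(\varphi-\psi_\Omega*\varphi)$. By~(\ref{taylor}), it remains to bound the $L^1$-norm of $f=(\varphi-\psi_\Omega*\varphi)''$. Its Fourier transform is $-\omega^2e^{-\omega^2/2}\{1-\hat\psi(\omega/\Omega)\}$. This transform and its derivative vanish on $[-\Omega,\Omega]$, and elsewhere are bounded by a constant times $|\omega|^3e^{-\omega^2/2}$. The Cauchy--Schwarz inequality and Plancherel's theorem give, with absolute constants,
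\[\|f\|_{L^1}\le C\big(\|\hat f\|_{L^2}+\|(\hat f)'\|_{L^2}\big)\le C'e^{-\Omega^2/4}.\tag*{$\square$}\]

\subsection{Proof of Theorem~\ref{th:s}}
Let $\tau$ be the rescaled value of $\tau_1$. Put $\Omega^2=4\log(es)$ and $b_i=C_0\tau^2w_i\Omega^2$ for $i\in I$. By Lemma~\ref{lem:thin}, $\sum_ib_i\le16C_0c^2s/\kappa^3$. We choose $c$ so small that
\begin{equation}\label{budget}
\sum_{i\in I}b_i\le\kappa^2s/2.
\end{equation}
If $b_i\le\kappa/2$, let $P_i,Q_i$ be given by Lemma~\ref{lem:match} for the law of $\tau U_i$, with $v=\tau^2w_i$. If $b_i>\kappa/2$, let $P_i$ and $Q_i$ both be the law of $\tau U_i$. Let $\mb W$ and $\mb W'$ have independent entries $W_i\sim P_i$ and $W_i'\sim Q_i$ on $I$, and vanish elsewhere. The two priors are the laws of
\[\mbb\beta^0=\tau\mb g+\mb W\qquad\text{and}\qquad\mbb\beta^1=\tau\mb h^G+\mb W'.\]
Write $\PP^0$ and $\PP^1$ for the resulting distributions of $\mb Y$.

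{\bf The null prior.} The vector $\mbb\beta^0$ vanishes on $G$ and has independent entries. Entry $i\in I$ is non-zero with probability at most $q_i+b_i$ if $b_i\le\kappa/2$, and with probability $q_i$ otherwise. These probabilities are at most $\kappa$. By~(\ref{budget}) and $s\le k$, their sum is at most $m/2+\kappa^2s/2\le m$. Lemma~\ref{lem:random} shows that $\mbb\beta^0\in\mathcal B$ with probability at least $1-78\kappa$. Hence
\begin{equation}\label{null}
\PP^0(T_G>0)\le\alpha+78\kappa.
\end{equation}

{\bf The distance between the mixtures.} Since $\mb X\mb g=\mb X\mb h^G$, the observations under the two priors are the same translate of $\sum_iW_i\mb X_i+\mbb\varepsilon$ and of $\sum_iW_i'\mb X_i+\mbb\varepsilon$. Replace the $W_i$ by the $W_i'$ one at a time. By independence, step $i$ changes the law by at most the distance between the laws of $W_i\mb X_i+\mbb\varepsilon$ and $W_i'\mb X_i+\mbb\varepsilon$. Only the component along $\mb X_i$ matters, and it amounts to observing $W_i$ or $W_i'$ with Gaussian noise of variance $\|\mb X_i\|_2^{-2}\ge1$. The step therefore costs at most $\mathrm{TV}(P_i*\varphi,Q_i*\varphi)\le b_i/(es)$. By~(\ref{budget}),
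\begin{equation}\label{tv}
\mathrm{TV}(\PP^0,\PP^1)\le\kappa.
\end{equation}

{\bf The alternative prior.} We have $\beta^1_j=\tau$. In both cases of the construction, $\PP(W_i'\ne0)\le2b_i/\kappa$. So the expected number of non-zero entries of $\mb W'$ is at most $\kappa s$. With probability at least $1-2\kappa$ there are fewer than $s/2$. Then $\mbb\beta^1$ is $s$-sparse, because $|G|\le\lceil s/2\rceil$, and lies in $\mathcal B$ by (A~II). Conditioning the prior on this event moves it by at most $2\kappa$ in total variation. By~(\ref{null}) and~(\ref{tv}), the average of $\PP_{\mbb\beta}(T_G>0)$ under the conditioned prior is at most $\alpha+81\kappa<\alpha+\gamma$. At least one such $\mbb\beta$ thus has the required property. \hfill$\square$

\subsection{Proof of Theorem~\ref{th:k}}
Take $c=\kappa^{5/2}/4$ and let $\tau$ be the rescaled value of $\tau_2$. Then $\tau^4R^2/k=\kappa^4/16$. We prove that, whenever $|t|\le\tau$ and $\mbb\beta-t\mb h^G$ has at most $k/4$ non-zero entries, every assumption-free bound satisfies
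\begin{equation}\label{claim}
\PP_{\mbb\beta}\big(T_G>\|(\mbb\beta-t\mb h^G)_G\|_1\big)\le\alpha+\gamma.
\end{equation}
Part (i) is the case $G=\{j\}$ and $t=\operatorname{sign}(\beta_j)\min\{|\beta_j|,\tau\}$. Part (ii) is the case $t=\tau$ and $\mbb\beta=\tau\mb h^G$, which lies in $\mathcal B$ since $|G|\le k$.

{\bf Cancelling the dominant directions.} We use a greedy column selection, in the spirit of \citet{deshpande2006}. For $F\subseteq I$, let $\mb P_F$ be the orthogonal projection onto the span of the columns in $F$, and put
\[\mb x_i=\mb X_i-\mb P_F\mb X_i,\qquad\mbb\Gamma=\sum_{i\in I}w_i\mb x_i\mb x_i^T.\]
Always $\|\mb x_i\|_2\le1$ and $\tr\mbb\Gamma\le R$. Start with the set $F=F_1$ of Lemma~\ref{lem:thin}. While some $i\in I$ has $\mb x_i^T\mbb\Gamma\mb x_i>4R/k$, add it to $F$ and recompute. Each step lowers the trace by $\mb x_i^T\mbb\Gamma\mb x_i/\|\mb x_i\|_2^2>4R/k$, so there are at most $k/4$ steps. At the end, $|F|\le k/2$ and
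\begin{equation}\label{hs}
\tr\mbb\Gamma^2=\sum_{i\in I}w_i\,\mb x_i^T\mbb\Gamma\mb x_i\le4R^2/k.
\end{equation}

{\bf The null prior.} Let $S=\{i\in I:\xi_i=1\}$ and $\mbb\zeta=t\sum_{i\in I\setminus F}U_i\mb x_i$. Since $\mb X\mb h^G=\mb X\mb g=\mb P_F\mb X\mb g+\sum_{i\in I\setminus F}g_i\mb x_i$,
\[\mb X\mbb\beta+\mbb\zeta\;=\;\mb X(\mbb\beta-t\mb h^G)+t\,\mb P_F\mb X\mb g+t\sum_{i\in S\setminus F}(g_i/q_i)\,\mb x_i.\]
The last two terms lie in the span of the columns in $S\cup F$, a set disjoint from $G$. Thus $\mb X\mbb\beta+\mbb\zeta=\mb X\mbb\beta'$ for a vector $\mbb\beta'$ that agrees with $\mbb\beta-t\mb h^G$ on $G$ and has at most $3k/4$ non-zero entries outside $S$. By Lemma~\ref{lem:random}, $\mbb\beta'\in\mathcal B$ with probability at least $1-78\kappa$. Let $f(\mb y)\in[0,1]$ be the probability of the event in~(\ref{claim}) given $\mb Y=\mb X\mbb\beta+\mb y$. Coverage at $\mbb\beta'$ gives
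\begin{equation}\label{null2}
\E f(\mbb\zeta+\mbb\varepsilon)\le\alpha+78\kappa.
\end{equation}

{\bf The perturbation cannot be detected.} We use a truncated second moment, see \citet{ingster2003}. By Lemma~\ref{lem:thin}, $|tU_i|\le J$ on $I\setminus F$, where $J^2=4t^2R/(\kappa k)$. Let
\[\mathcal E=\{\mb z\in\R^n:\ J\|\mb z\|_2\le1,\ \ t^2\mb z^T\mbb\Gamma\mb z\le\kappa^2\}.\]
The vector $\mbb\zeta$ is centred, with covariance at most $t^2\mbb\Gamma$. By $\tr\mbb\Gamma\le R$ and~(\ref{hs}), both $J^2\E\|\mbb\zeta\|_2^2$ and $t^2\E(\mbb\zeta^T\mbb\Gamma\mbb\zeta)$ are at most $4t^4R^2/k\le\kappa^4/4$. Markov's inequality gives $\PP(\mbb\zeta\notin\mathcal E)\le\kappa^2$.

For $\mb z\in\mathcal E$, the terms $tU_i\langle\mb x_i,\mb z\rangle$ with $i\in I\setminus F$ are independent, centred and at most $1$ in absolute value. As $e^x\le1+x+x^2$ for $|x|\le1$,
\[\E\exp\langle\mbb\zeta,\mb z\rangle\;\le\;\exp(t^2\mb z^T\mbb\Gamma\mb z)\;\le\;e^{\kappa^2}.\]
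Put $L(\mb y)=\E\big[1\{\mbb\zeta\in\mathcal E\}\exp(\langle\mbb\zeta,\mb y\rangle-\|\mbb\zeta\|_2^2/2)\big]$. Then $\E L(\mbb\varepsilon)\ge1-\kappa^2$. With an independent copy $\mbb\zeta'$ of $\mbb\zeta$,
\[\E L(\mbb\varepsilon)^2=\E\big[1\{\mbb\zeta\in\mathcal E,\mbb\zeta'\in\mathcal E\}\exp\langle\mbb\zeta,\mbb\zeta'\rangle\big]\le e^{\kappa^2}.\]
Hence $\E(L(\mbb\varepsilon)-1)^2\le e^{\kappa^2}-1+2\kappa^2\le4\kappa^2$. Together with~(\ref{null2}),
\[\E f(\mbb\varepsilon)\;\le\;\E[f(\mbb\varepsilon)L(\mbb\varepsilon)]+2\kappa\;\le\;\E f(\mbb\zeta+\mbb\varepsilon)+2\kappa\;\le\;\alpha+80\kappa,\]
which proves~(\ref{claim}). \hfill$\square$

\subsection{Proof of Theorem~\ref{th:upper}}\label{sec:proofupper}
We return to the original scale. We use the result of \citet{wojtaszczyk2010} in the form of Theorem~11.9 in \citet{foucart2013}. There are absolute constants $c_1,c_2,c_3,K>0$ such that, if $p\ge c_2d$ and $k\le c_3d/\log(ep/d)$, then with probability at least $1-3e^{-c_1d}$,
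\begin{equation}\label{stable}
\|\mbb\beta-\mb b\|_2\le K\|\mb Z(\mbb\beta-\mb b)\|_2
\end{equation}
for every Basis Pursuit solution $\mbb\beta$ of the design $\mb Z$ and every $k$-sparse $\mb b$.

{\bf The design.} Choose $C_1$ large and then $c_0$ small, so that these conditions hold, $d\ge4$ and $3d\le n$. With positive probability, $\mb Z$ satisfies~(\ref{stable}), has all column norms at most $2$, and satisfies~(\ref{rwy}) in the form
\[\|\mb Z\mb h\|_2\ge\tfrac14\|\mb h\|_2-9\sqrt{\log(p)/d}\,\|\mb h\|_1\qquad\text{for all }\mb h\in\R^p.\]
Indeed, the three failure probabilities are at most $3e^{-c_1d}$, $pe^{-d/2}$ and $c'e^{-cd}$. Fix such a $\mb Z$. The columns of $\mb X$ have squared norm at most $3qd\le n$, so (A~I) holds. Since $qd\ge n/6$, we have $\|\mb X\mb h\|_2^2\ge n\|\mb Z\mb h\|_2^2/8$ and $\sigma_0\le5\sigma/\sqrt n$. A vector $\mb h$ in~(\ref{compat}) has $\|\mb h\|_1\le3\sqrt k\|\mb h\|_2$. For large $C_1$ it thus satisfies
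\[\|\mb Z\mb h\|_2\ge\|\mb h\|_2/8\ge\|\mb h_F\|_1/(8\sqrt{|F|}).\]
Hence $\phi^2(k)\ge1/512$, which implies (A~II). The matrices $\mb X$ and $\mb Z$ have the same kernel and so the same Basis Pursuit solutions.

{\bf Proof of (i).} Let $\Delta=\|\mb Z(\mbb\beta^*-\hat{\mbb\beta})\|_2$. By~(\ref{reps}), given $\mb y^{(1)}$, the statistic $\hat u$ has mean $\Delta^2$ and variance $2\sigma_0^2\Delta^2+d\sigma_0^4$. By Chebyshev's inequality, with probability at least $1-\alpha/2$,
\[|\hat u-\Delta^2|\;\le\;\sqrt{2/\alpha}\,\big(\sqrt2\sigma_0\Delta+\sqrt d\sigma_0^2\big)\;\le\;\Delta^2/2+4\sqrt d\,\sigma_0^2/\alpha.\]
Also $\E(\sigma_0^2/\hat\sigma_0^2)=d/(d-2)\le2$, so $\sigma_0^2\le4\hat\sigma_0^2/\alpha$ with probability at least $1-\alpha/2$. If both events occur, then $\Delta\le\hat r$. By~(\ref{stable}), $\mbb\beta^*$ is then feasible in the definition of $T_G$, for all $G$ at once.

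{\bf Proof of (ii).} The definition of $\hat{\mbb\beta}$ gives $\Delta^2\le2\sigma_0\langle\mbb\varepsilon^{(1)},\mb Z(\hat{\mbb\beta}-\mbb\beta^*)\rangle$. Thus $\Delta^2/(4\sigma_0^2)$ is at most the largest squared norm of the projection of $\mbb\varepsilon^{(1)}$ onto the span of $2s$ columns of $\mb Z$. There are at most $p^{2s}$ such spans, and $\E\exp(\chi^2_{2s}/4)=2^s$. By Jensen's inequality,
\[\E\Delta^2\le16\sigma_0^2\log(p^{2s}2^s)\le48\sigma_0^2s\log p.\]
Moreover, $\E|\hat u|\le2\E\Delta^2+2\sqrt d\sigma_0^2$ and $\E\hat\sigma_0^2=\sigma_0^2$. By Markov's inequality, with probability at least $1-\gamma$,
\[\hat r+\Delta\le C\sigma_0\big(\sqrt{s\log p}+d^{1/4}\big),\]
where $C$ depends only on $\alpha$ and $\gamma$. By~(\ref{stable}), every $\mb b$ that is feasible for $T_G$ has $\|\mb b-\mbb\beta^*\|_2\le K(\hat r+\Delta)$. Therefore
\[\|\mb b_G\|_1\;\ge\;\|\mb b_{G\cap S_0}\|_1\;\ge\;\|\mbb\beta^*_G\|_1-\sqrt{|G\cap S_0|}\,K(\hat r+\Delta).\]
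Inserting $d=\lceil C_1k\log p\rceil$ and $\sigma_0\le5\sigma/\sqrt n$ completes the proof. \hfill$\square$

\end{document}
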